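\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\Lg}{\mathfrak g}
\newcommand{\Lm}{\mathfrak m}
\newcommand{\SO}{\operatorname{SO}}
\newcommand{\SE}{\operatorname{SE}}
\newcommand{\SL}{\operatorname{SL}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\bb}{\mathbf b}
\newcommand{\xim}{\xi_{\rm m}}

\begin{document}
\title{No Fixed Order Suffices for Robust Global Time-Invariant Continuous Observers of Velocity Bias on $\SO(3)$, $\SE(3)$ and Related Matrix Groups with Intermittent Measurements}
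\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find an obstruction to global estimation of velocity bias that cannot be removed by embedding in a Euclidean space of any fixed dimension. The system is an invariant kinematic system with constant velocity bias and intermittent vector or landmark measurements, on a group from a family that includes $\SO(3)$, $\SE(2)$, $\SE(3)$ and $\SL(3)$. For every $N$ we construct a class of uniformly observable motions, with common observability constants, on which no continuous time-invariant observer with state in $\R^N$ converges globally, provided that its state is ultimately bounded under measurement noise of a prescribed size. Along some noise-free periodic motion and from some initial state, its bias error returns in every period to almost the error bound of an estimator that ignores the measurements of the state. For continuous time-varying observers with complete solutions and any initial state, the same error persists for a prescribed finite number of observability windows. In contrast, each single class admits observers of finite order with any positive accuracy.
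\end{abstract}

\section{Introduction}
Let $G\subset\R^{n\times n}$ be a matrix Lie group with Lie algebra $\Lg$, and take the system
\begin{equation}\label{system}
\dot g=g\xi,\qquad \xim=\xi+b,\qquad A=F(t)g .
\end{equation}
The state $g\in G$ and the constant bias $b\in\Lg$ are to be estimated from the measured velocity $\xim$, the measured matrix $A$, and the known matrix $F(t)$, which describes the landmarks and vectors in view. Measurements of the form $A=g^{-1}F$ reduce to \eqref{system} by transposition.

On groups such as $\SO(3)$, topology prevents a continuous observer on $G\times\Lg$ from being globally asymptotically stable \cite{BhBe00}. Chang \cite{Ch19} removed this obstruction by placing the observer in Euclidean space. If $F$ is uniformly invertible and the motion is bounded, then $n^2+\dim G$ states give global exponential convergence. Invertibility means, however, that $g$ can be read off at every instant. One would like to require only uniform observability, as for the Kalman filter, and one may hope that a larger Euclidean space makes this possible. When the bias is known, $n^2$ states are indeed enough. We show that when the bias is unknown, no fixed number of states is enough for a continuous time-invariant observer whose state is ultimately bounded under bounded noise.

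The closest earlier results are as follows. Euclidean observers for $\SO(3)$ appear in \cite{BaSiOl12,ChLe18}, and \cite{ShCh} removes the known velocity bound from \cite{Ch19}. The observers on the group in \cite{KhTrMaLa15} are locally exponentially stable. For partial measurements of attitude, Melis et al.\ \cite{Me26} obtain local exponential stability under uniform observability, and leave a larger domain of convergence to future work. Liu and Shen \cite{LiSh25} use a linear embedding to obtain global convergence without bias and semi-global convergence with bias. Global adaptive observers are known when the parameter enters a linear time-varying system additively \cite{Zh02}. For other parameterizations there are methods based on search \cite{Ty13} or on banks of observers \cite{ChNe15}. The nonexistence theorems of nonlinear filtering \cite{ChMi84} concern exact computation of the conditional law, and do not exclude convergent observers.

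As far as we know, ours is the first result showing that the order needed for global convergence is unbounded for one fixed uniformly observable bias estimation problem. The obstruction does not come from the failure of the estimate to lie in a contractible space: the observer state is Euclidean, and the map from the state to the estimate may be discontinuous. It comes from the amount of information that $N$ real numbers can carry continuously. We design two maneuvers, each of which leaves many candidate biases possible, while together they leave exactly one. The observer must then have the same periodic state for two motions with opposite biases.

The ingredients have several sources. Exchanging halves of two inputs is the rectangle argument of communication complexity \cite{KuNi97}, which has a smooth version in \cite{Ab80}. Our first lemma is a variant of the large fiber lemma derived from Lebesgue's covering theorem \cite{Gu10}, proved with the colored covers of \cite{Os65}. Steering many biases with one input is ensemble control \cite{LiKh06}, which we treat by the methods of \cite{JuSu72}. Removing candidates by finitely many experiments follows the idea of universal inputs \cite{Su79}.

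Section \ref{section:main} states the results and their limits. Section \ref{section:example} applies them to $\SO(3)$ and $\SE(3)$, and Section \ref{section:conclusion} concludes. The proofs are in the Appendix.

\section{Main Results}\label{section:main}
Throughout, $G$ is a closed connected subgroup of $\operatorname{GL}(n)$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $\Ad_gY=gYg^{-1}$ and $\ad_YZ=[Y,Z]$. Fix numbers $B_\xi,B_b>0$ and put
\[
B_*=\min\{B_\xi,B_b\}.
\]

\subsection{Motions and Observers}
A \emph{motion} is a solution of \eqref{system} on $[0,\infty)$ with smooth $\xi$ and $F$, $\|\xi\|\le B_\xi$ and $\|b\|\le B_b$. Its \emph{data} are $y=(\xim,F,A)$. The matrix $F(t)$ may be singular or zero. For $c\in\Lg$, define $\Phi_c(s,t)$ by
\[
\partial_s\Phi_c(s,t)=\Phi_c(s,t)(\xim(s)-c),\qquad \Phi_c(t,t)=I .
\]

\begin{definition}
For $T,\mu,U>0$, the \emph{class} $\cM(T,\mu,U)$ consists of the motions with $\|g\|,\|g^{-1}\|,\|F\|\le U$ such that
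\begin{multline}\label{UO}
\int_t^{t+T}\|F(s)M\Phi_c(s,t)-A(s)\|^2ds\\
\ge\mu\left(\|M-g(t)\|^2+\|c-b\|^2\right)
\end{multline}
for all $t\ge0$, all $M\in\R^{n\times n}$, and all $c\in\Lg$ with $\|c\|\le B_b$.
\end{definition}

This is a strong form of uniform observability. It holds against every competitor $(M,c)$, even when $M$ lies outside $G$. It implies both persistent excitation of $F$ and the Gramian condition for the linearized system that is used in local designs.

An \emph{observer of order $N$} is a system
\begin{equation}\label{observer}
\dot z=f(z,y),\qquad (\bar g,\bar b)=h(z,y),\qquad z\in\R^N,
\end{equation}
where $f$ is continuous and locally Lipschitz in $z$, and $h$ is an arbitrary map. Gain matrices and auxiliary filters count as part of $z$.

\begin{definition}
Let $\delta>0$. The observer is \emph{$\delta$-bounded} on a class $\cM$ if there is an $R$ with the following property. For every motion in $\cM$, every smooth noise $\nu$ with $\|\nu\|\le\delta$ added to $A$, and every $z(0)$, the solution exists on $[0,\infty)$ and $\limsup_{t\to\infty}\|z(t)\|\le R$.
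\end{definition}

This is the only robustness property that we require. It asks for no accuracy in the presence of noise. We make one assumption on the group, which is verified for the usual examples in Section \ref{section:example}.

\begin{assumption}\label{assumption:G}
The algebra $\Lg$ has zero center, and has a proper ideal $\Lm$, possibly zero, that contains every proper ideal. There are $X\in\Lg\setminus\Lm$ and $P\in\R^{n\times n}$ with
\[
\exp(2\pi X)=I,\qquad PX=0,
\]
and elements $a_1=I,a_2,\dots,a_q$ of $G$ such that the rows of $Pa_1^{-1},\dots,Pa_q^{-1}$ together span $\R^n$.
\end{assumption}

In the motions that we construct, $F(t)$ is always a scalar multiple of one of the $q$ matrices $Pa_l^{-1}$.

\subsection{Time-Invariant Observers}
\begin{theorem}\label{theorem:main}
Let Assumption \ref{assumption:G} hold, and let $N\ge1$, $\delta>0$ and $0<B<B_*$. There is a class $\cM=\cM(T,\mu,U)$ with the following property. For every observer of order $N$ that is $\delta$-bounded on $\cM$, there are a point $z_0\in\R^N$ and two $T$-periodic motions in $\cM$, with biases $b^+=-b^-$ and $\|b^\pm\|\ge B$, whose noise-free data $y^\pm$ and observer solutions $z^\pm$ from $z_0$ satisfy
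\begin{equation}\label{same}
z^+(jT)=z^-(jT)=z_0,\qquad y^\pm(jT)=0
\end{equation}
for all integers $j\ge0$. Hence, along one of the two motions,
\[
\|\bar b(jT)-b\|\ge B\qquad\text{for all } j\ge0 .
\]
If $[\Lg,\Lg]=\Lg$, the true states $g^+(jT)$ and $g^-(jT)$ can in addition be any two elements of $G$ prescribed before $\cM$ is chosen.
\begin{proof}
See Appendix.
\end{proof}
\end{theorem}

The class is chosen before the observer, so the observer may be tuned with full knowledge of $T$, $\mu$ and $U$.

\begin{corollary}\label{corollary:universal}
Under Assumption \ref{assumption:G}, for no $\delta>0$ is there an observer \eqref{observer} of finite order that is $\delta$-bounded on every class and satisfies $\bar b(t)\to b$ for every initial state and every noise-free motion in every class.
\begin{proof}
Apply Theorem \ref{theorem:main} with the order of the observer.
\end{proof}
\end{corollary}

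\begin{remark}
The bias is responsible for this conclusion. If $b$ is known, take the observer of order $n^2$
\[
\dot{\bar g}=\bar g(\xim-b)+F^T(A+\nu-F\bar g).
\]
The error $E=\bar gg^{-1}-I$ obeys $\dot E=-F^TFE+F^T\nu g^{-1}$. Setting $c=b$ in \eqref{UO} shows that $F$ is persistently exciting, so the unforced equation is uniformly exponentially stable \cite{An77}. This one observer is therefore $\delta$-bounded on every class, and it is globally exponentially convergent when $\nu=0$.
\end{remark}

\subsection{Time-Varying Observers}
The next theorem needs neither time invariance nor ultimate boundedness, and it applies to every initial state. In exchange, it covers a finite horizon.

\begin{theorem}\label{theorem:finite}
Let Assumption \ref{assumption:G} hold, and let $N,\ell\ge1$ be integers, $\delta>0$ and $0<B<B_*$. There is a class $\cM=\cM(T,\mu,U)$ with the following property. Let
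\[
\dot z=f(t,z,y),\qquad \bar b=h(t,z,y),\qquad z\in\R^N,
\]
where $f$ is continuous and locally Lipschitz in $z$. Fix any $z(0)$, and suppose that the solution exists on $[0,\infty)$ for all motions in $\cM$ and all smooth noise in $A$ bounded by $\delta$. Then there are two noise-free $T$-periodic motions in $\cM$, with opposite biases of norm at least $B$, that give the same estimate $\bar b(jT)$ for $j=0,\dots,\ell$.
\begin{proof}
See Appendix.
\end{proof}
\end{theorem}

The data on $[0,T]$ determine the bias, by \eqref{UO}. Yet no continuous observer of fixed order with complete solutions can guarantee an error below $B$ after a fixed number of such windows on all classes.

\subsection{Observers of Growing Order}
The failure is due to the bound on the order. The following complement uses a bank of estimators, in the spirit of \cite{ChNe15}, and holds for every $G$.

\begin{theorem}\label{theorem:bank}
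For every class $\cM$ and every $\varepsilon>0$, there is an observer \eqref{observer} of finite order that is $\delta$-bounded on $\cM$ for every $\delta$ and satisfies
\[
\limsup_{t\to\infty}\left(\|\bar g-g\|+\|\bar b-b\|\right)\le\varepsilon
\]
for every initial state and every noise-free motion in $\cM$.
\begin{proof}
See Appendix.
\end{proof}
\end{theorem}

Fix $\delta>0$. For an observer, take the supremum of $\limsup_{t\to\infty}\|\bar b-b\|$ over all initial states and all noise-free motions in a nonempty class $\cM$. Let $\mathcal E(N,\cM)$ be the infimum of this quantity over the $\delta$-bounded observers of order $N$.

\begin{corollary}
Under Assumption \ref{assumption:G}, for every $\cM$ and every $N$, respectively,
\[
\inf_N\mathcal E(N,\cM)=0,\qquad \sup_{\cM}\mathcal E(N,\cM)=B_* .
\]
\begin{proof}
Use Theorems \ref{theorem:bank} and \ref{theorem:main}. For the upper bound $B_*$, take $\dot z=-z$ with $\bar b=0$ or with $\bar b=\xim$.
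\end{proof}
\end{corollary}

Thus, in the worst case over all classes, an observer of fixed order does no better than one that ignores $A$.

\begin{remark}
The results have the following limits. The constants $T$, $\mu$ and $U$ depend on $N$ and are not explicit, and the motions contain long intervals on which $F=0$. Theorem \ref{theorem:main} excludes global convergence. It does not exclude almost global convergence, eventual convergence from a prescribed initial state, or observers with discontinuous switching or an arbitrary external clock.
\end{remark}

\section{Example: Application to $\SO(3)$ and $\SE(3)$}\label{section:example}
Let $e_1,e_2,\dots$ be the standard basis vectors. If $A=g^{-1}F$, then $A^T=F^Tg^{-T}$, and $g^{-T}$ has velocity $-\xi^T$. This case is therefore \eqref{system} on the isomorphic group $\{g^{-T}\mid g\in G\}$.

For $G=\SO(3)$ the algebra is simple, so $\Lm=0$. Let $X$ generate the rotations about $e_3$, let $P=e_1e_3^T$, and let $a_1=I,a_2,a_3$ map $e_3$ to $s_1=e_3$, $s_2=e_1$, $s_3=e_2$. Then $Pa_l^{-1}=e_1s_l^T$, and Assumption \ref{assumption:G} holds. The sensor reports $g^Ts_l$, the body-frame value of one of three known directions, multiplied by a known visibility factor. The algebra equals its commutator algebra, so we may prescribe two true attitudes that differ by a half turn. Any attitude estimate in $\SO(3)$ is then wrong by at least $90^\circ$, in every period, along one of the two motions of Theorem \ref{theorem:main}. This is so although the gyro bias and the angular velocity may be as small as we please. The same $X$ and $P$, with suitable $a_l$, verify Assumption \ref{assumption:G} for $\SL(n)$ with $n\ge3$ and for $\SO(n)$ with $n\ge5$.

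For $G=\SE(3)$, let $s_1,\dots,s_4\in\R^4$ be the homogeneous coordinates of four non-coplanar landmarks, such as the four used in \cite{Ch19}. The sensor reports $g^{-1}s_l$ for at most one landmark at a time. The algebra has zero center, and every proper ideal lies in the ideal of translations. Let $X$ generate the rotations about an axis through $s_1$, so that $Xs_1=0$, and let $a_l$ be the translation from $s_1$ to $s_l$. On the transposed group, the elements $-X^T$ and $a_l^{-T}$ and the matrix $P=e_1s_1^T$ satisfy Assumption \ref{assumption:G}, because $Pa_l^T=e_1s_l^T$. Again $[\Lg,\Lg]=\Lg$. The same construction with three non-collinear landmarks verifies Assumption \ref{assumption:G} for $\SE(2)$, where $[\Lg,\Lg]\ne\Lg$.

With all four landmarks in view at all times, the observer of \cite{Ch19} on $\SE(3)$ has $22$ states. When they come into view intermittently, Corollary \ref{corollary:universal} shows that no finite number of states gives a $\delta$-bounded global observer \eqref{observer} for all uniformly observable motions.

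\section{Conclusion}\label{section:conclusion}
On the groups of Assumption \ref{assumption:G}, the invertibility hypothesis of \cite{Ch19} cannot be replaced by uniform observability for continuous time-invariant observers of any fixed order that are ultimately bounded under noise. A global design of this kind must restrict the motions further, or let its order grow. We have not determined how fast the order must grow, nor exactly which matrix groups have this property.

\appendix

\subsection*{Two Lemmas on Cubes}
In this subsection distances are taken in the maximum norm. Let $D\ge2$ and $\Lambda=[0,1]^D$. Call a subset of $\Lambda$ \emph{wide} if some coordinate takes every value in $[0,1]$ on it.

\begin{lemma}\label{lemma:fiber}
Let $\cK\subset\R^{D-1}\times\Lambda$ be a compact set that meets the graph of every continuous map $\sigma:\R^{D-1}\to\Lambda$. Then some fiber $\cK_\zeta=\{w\mid(\zeta,w)\in\cK\}$ is wide.
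\end{lemma}
\begin{proof}
Suppose not, and let $C$ be the projection of $\cK$ to $\R^{D-1}$. For each $\zeta\in C$ and each $d\in\{1,\dots,D\}$, the coordinate $w_d$ omits a value of $[0,1]$ on $\cK_\zeta$. By compactness it omits the same value on all nearby fibers. Hence there is a Lebesgue number $\eta>0$ such that, over any set of diameter at most $\eta$ that meets $C$, each $w_d$ omits a value.

Let $C_d$ be the set of points of $\R^{D-1}$ all of whose coordinates are at distance at least $\eta/(2D)$ from $\eta(\mathbb Z+d/D)$. It is a disjoint union of closed cubes of side less than $\eta$. A real number violates this condition for at most one $d$, so $C_1,\dots,C_D$ cover $\R^{D-1}$. By Tietze's theorem there is a continuous $\sigma_d:\R^{D-1}\to[0,1]$ that, on each of the finitely many cubes of $C_d$ meeting $C$, equals a value omitted by $w_d$ over that cube. The graph of $\sigma=(\sigma_1,\dots,\sigma_D)$ misses $\cK$, a contradiction.
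\end{proof}

Write $(w,w')^*=(w',w)$ for points of $\R^D\times\R^D$. A box is a product of intervals.

\begin{lemma}\label{lemma:boxes}
There are closed boxes $Q_i=W_i\times W_i'\subset\R^D\times\R^D$, $i=\pm1,\dots,\pm m$, with $Q_{-i}=Q_i^*$, and a number $\gamma\in(0,1]$, with the following property. Every wide set contains points $w,w'$ such that $(w,w')$ lies in some $Q_i$ with $i>0$ and has distance at least $\gamma$ from every other box.
\end{lemma}
\begin{proof}
Put $p=2D+2$ and $\eta=1/(4p)$. Cover the compact set of pairs in $\Lambda\times\Lambda$ with $\dist(w,w')\ge1/p$ by finitely many open boxes $O_1,O_2,\dots$ that meet it and have sides less than $\eta$. Then $O_j\cap O_j^*=\emptyset$. After enlarging the boxes slightly, we may assume that the endpoints of all their defining intervals are distinct real numbers. Let $\gamma\le1$ be at most half the least gap between these numbers.

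Let $E_j$ be the set of endpoints of those $O_l$ for which $O_l$ or $O_l^*$ meets $O_j$. It includes the endpoints of $O_j$. Cut $O_j$ along every hyperplane on which one of the $2D$ coordinates equals an element of $E_j$. Each resulting open box is contained in or disjoint from each $O_l$ and each $O_l^*$. Keep those that are disjoint from $O_l\cup O_l^*$ for all $l<j$. The kept boxes, for all $j$, and their mirror images are pairwise disjoint. Let their closures be the $Q_i$ and the $Q_{-i}$, $i>0$, respectively.

A wide set contains $p$ points at mutual distance at least $1/p$. For an unordered pair of them, take the least $j$ such that $O_j$ contains one of its orderings $x=(w,w')$. If every coordinate of $x$ has distance at least $\gamma$ from $E_j$, then the open ball of radius $\gamma$ about $x$ lies in a kept box, and we are done.

Otherwise call the pair bad. Then one of the $pD$ coordinates of our $p$ points is at distance less than $\gamma$ from an endpoint of some $O_l$, where every point of $O_l$ is at distance less than $2\eta$ from $x$ or $x^*$. That coordinate determines $l$, by the choice of $\gamma$. In turn $l$ determines the unordered pair, because distinct ordered pairs are at least $4\eta$ apart. So there are at most $pD$ bad pairs. Since $p(p-1)/2>pD$, some pair is not bad.
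\end{proof}

\subsection*{Steering Finitely Many Biases}
Let $\mathcal I=\{-m,\dots,m\}$ and $k=2m+1$. Choose distinct rational numbers $\beta_i$, $i\in\mathcal I$, with $\beta_{-i}=-\beta_i$, such that $b_i=\beta_iX$ satisfies
\[
B\le\|b_i\|<B_*\qquad\text{for } i\ne0 .
\]
Choose $\theta>0$ with $\exp(\theta b_i)=I$ for all $i$, and put $\rho=B_\xi-\max_i\|b_i\|>0$.

A \emph{control} is a smooth $u:[0,\tau]\to\Lg$ that vanishes near both endpoints and has $\|u\|<\rho$. It plays the role of $\xim$. It is \emph{timed} if $\tau$ is a multiple of $\theta$. Any control can be made timed by appending zeros. We write $uu'$ for concatenation. \emph{Candidate $i$} is the system
\[
\dot g_i=g_i(u-b_i),
\]
whose true velocity has norm at most $B_\xi$.

We shall use the following facts about an ideal $J$ of $\Lg$.
\begin{itemize}
\item[(I1)] If $e\notin\Lm$, every ideal $J'$ that contains $[e,J]$ contains $[\Lg,J]$. Indeed, $\{Y\mid[Y,J]\subset J'\}$ is an ideal containing $e$, so it is $\Lg$.
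\item[(I2)] If $J\ne0$, then $[\Lg,J]\ne0$ and $PJ\ne0$. The first holds because the center is zero. If $PJ=0$, then $Pa_l^{-1}Y=P(\Ad_{a_l^{-1}}Y)a_l^{-1}=0$ for all $l$ and all $Y\in J$, so $J=0$.
\end{itemize}
Note also that $b_i-b_j\notin\Lm$ for $i\ne j$.

Let $\Delta Y=\diag(Y,\dots,Y)$, with any number of blocks, and let $\bb$ be any matrix of the same size. For a control $u$, let $\Gamma_u$ solve
\[
\dot\Gamma=\Gamma(\Delta u-\bb),\qquad\Gamma(0)=I .
\]
The derivative of the endpoint $\Gamma_u(\tau)$ in the direction of a smooth $v$ with compact support in $(0,\tau)$ is $\left(\int_0^\tau\Ad_{\Gamma_u(t)}\Delta v\,dt\right)\Gamma_u(\tau)$. As $v$ varies, these integrals fill the space
\[
V(u)=\operatorname{span}\{\Ad_{\Gamma_u(t)}\Delta Y\mid 0\le t\le\tau,\ Y\in\Lg\}.
\]
Let $V$ be the smallest space that contains $\Delta\Lg$ and is invariant under $\ad_\bb$ and $\ad_{\Delta\Lg}$. It is invariant under every $\Ad_{\Gamma_u(t)}$, so $V(u)\subset V$. It is also the Lie algebra generated by the spaces $\Ad_{\exp(t\bb)}\Delta\Lg$. Indeed, that algebra has the required invariance, while $V$ contains the generators and is invariant under brackets with them.

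\begin{lemma}\label{lemma:rank}
There is a timed control $u_*$ such that $V(u)=V$ for every control $u$ that begins with $u_*$.
\end{lemma}
\begin{proof}
Let $V'$ be the sum of all the $V(u)$. If $u$ has endpoint $\Gamma$, then $V(uu')=V(u)+\Ad_\Gamma V(u')$, so $\Ad_\Gamma V'=V'$. A constant input $Y$ with $\|Y\|<\rho$ is an $L^1$ limit of controls. Hence $V'$ is invariant under $\Ad_{\exp(t(\Delta Y-\bb))}$ for $t>0$. Differentiation shows that it is invariant under $\ad_\bb$ and $\ad_{\Delta\Lg}$, so $V'=V$.

Choose $u_*$ with $\dim V(u_*)$ maximal, and make it timed. If $\Gamma_*$ is its endpoint, maximality gives $\Ad_{\Gamma_*}V(u')\subset V(u_*)$ for every $u'$. Thus $V(u_*)=V$.
\end{proof}

Now take $\bb=\diag(b_i)_{i\in\mathcal I}$, so that the blocks of $\Gamma_u$ are the candidates started at $I$. Let $L\subset G^k$ be the connected Lie subgroup with algebra $V$, with its own Lie group topology. It contains $\Delta G$. The matrix $\Gamma_u(t)\exp(t\bb)$ has velocity $\Ad_{\exp(-t\bb)}\Delta u\in V$, so every timed control has its endpoint in $L$. Define the ideals $\Lg_0=\Lg$ and $\Lg_{l+1}=[\Lg,\Lg_l]$, which are nonzero by (I2). The operator
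\[
\cD_j=\ad_{\bb-\Delta b_j}
\]
preserves $V$, annihilates block $j$, and acts on block $i$ as $\ad_{b_i-b_j}$.

\begin{lemma}\label{lemma:steer}
Every element of $L$ is the endpoint of a timed control $u$ with $V(u)=V$. Moreover, $V$ contains every block diagonal matrix with blocks in $\Lg_{k-1}$. In particular, $L=G^k$ if $[\Lg,\Lg]=\Lg$.
\end{lemma}
\begin{proof}
The endpoints of timed controls form a semigroup $S\subset L$. For smooth $v$ with compact support in $(0,\theta)$ and large $j$, the control $v/j$ has endpoint $\exp(Z/j+O(j^{-2}))$, where $Z=\int_0^\theta\Ad_{\exp(-t\bb)}\Delta v\,dt$. The $j$th power of this endpoint tends to $\exp Z$. These $Z$ form a vector space that generates the Lie algebra $V$, so $S$ is dense in $L$.

The endpoint map is a submersion into $L$ at $u_*$, so $S$ has nonempty interior. For $\Gamma\in L$, the open set $\Gamma(\operatorname{int}S)^{-1}$ meets $S$, whence $\Gamma\in S$. To reach $\Gamma$ with $V(u)=V$, follow $u_*$ by a control with endpoint $\Gamma_*^{-1}\Gamma$.

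Fix $i$, and list the other indices as $j_1,\dots,j_{k-1}$. Let $J_l$ be the set of $i$th blocks of those elements of $V$ whose blocks $j_1,\dots,j_l$ vanish. It is an ideal, by invariance under $\ad_{\Delta\Lg}$, and $J_0=\Lg$. Applying $\cD_{j_l}$ gives $J_l\supset[b_i-b_{j_l},J_{l-1}]$. By (I1), $J_l\supset[\Lg,J_{l-1}]$, so $J_{k-1}\supset\Lg_{k-1}$.
\end{proof}

\subsection*{Excluding All Other States and Biases}
A \emph{test} is a timed control together with a smooth $F$ that vanishes to infinite order at both endpoints, such that all candidates started at $I$ end at $I$ and give the same output $A=Fg_i$. A concatenation of tests is a test.

Fix a smooth $\chi:[0,\theta]\to[0,1]$ that is positive in $(0,\theta)$ and vanishes to infinite order at both endpoints. A \emph{dwell at $a_l$} is an interval of length $\theta$ with $u=0$ and $F=\chi Pa_l^{-1}$. A candidate that begins the dwell at $a_l$ moves along $a_l\exp(-tb_i)$, gives the output $\chi P$ because $PX=0$, and ends at $a_l$. A \emph{visit to $a_l$} steers all candidates from $I$ to $a_l$, dwells, and steers them back, with $F=0$ during the steering. Visits exist by Lemma \ref{lemma:steer}, and they are tests.

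For $i\in\mathcal I$, $e\in\Lg$ and $r\in\{0,1\}$, put $c=b_i+re$ and consider
\begin{equation}\label{K}
\dot K=K(u-c)-g_ie,\qquad K(0)=K_0,\quad g_i(0)=I .
\end{equation}
For $r=1$, the matrix $g_i+K$ is the trajectory with bias $c$ that starts at $I+K_0$. For $r=0$, \eqref{K} is the linearization about candidate $i$ with respect to the state and the bias.

\begin{lemma}\label{lemma:detect}
Suppose that $(K_0,e)\ne0$ and that $c-b_j\notin\Lm$ for all $j\ne i$. Then there is a test during which $FK$ is not identically zero.
\end{lemma}
\begin{proof}
If $e=0$, then $K=K_0g_i$. Choose $l$ with $Pa_l^{-1}K_0\ne0$ and visit $a_l$.

Let $e\ne0$, and define
\[
\iota(Y)=\begin{bmatrix}0&Y\\0&rY\end{bmatrix},\qquad
\hat b=\begin{bmatrix}b_i&e\\0&c\end{bmatrix}=\Delta b_i+\iota(e).
\]
Append $\hat b$ to $\bb$ as an extra block, and let $\hat V$ be the space $V$ of this extended system. The extra block $\hat\Gamma$ of its solution satisfies $[\,g_i\ \ K\,]=[\,I\ \ K_0\,]\hat\Gamma$. We have
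\[
[\Delta Z,\iota(Y)]=\iota([Z,Y]),\qquad[\iota(e),\iota(Y)]=\iota(r[e,Y]).
\]
Hence $\cD_i\Delta Y$ has zero $i$th block and extra block $\iota([e,Y])$, while $\cD_j$ maps an extra block $\iota(Y)$ to $\iota([c-b_j,Y])$.

List the other indices as before. Let $J_l$ be the ideal of all $Y$ such that some element of $\hat V$ has extra block $\iota(Y)$ and zero blocks $i,j_1,\dots,j_l$. Then $J_0\supset[e,\Lg]\ne0$, and (I1) gives $J_l\supset[\Lg,J_{l-1}]$. By (I2) there is a $Y$ with
\[
\diag(0,\dots,0,\iota(Y))\in\hat V,\qquad PY\ne0 .
\]

Take a timed control $u$ on $[0,\tau]$ that begins with the control of Lemma \ref{lemma:rank} for the extended system and then steers all candidates to $I$. Since $\hat V$ is invariant under conjugation by the endpoint, there is a variation $v$ that leaves the endpoints of the candidates unchanged to first order and changes $\hat\Gamma(\tau)$ by $\hat\Gamma(\tau)\iota(Y)$. The endpoint map of the candidates is a submersion into $L$ at $u$, because $\hat V$ projects onto $V$. Apply the implicit function theorem in a finite-dimensional space of variations that contains $v$ and on which this map is still a submersion. It gives controls $u_s$, with $u_0=u$ and derivative $v$ at $s=0$, that all steer the candidates exactly to $I$. Along this family,
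\[
\frac{d}{ds}\Big|_{s=0}K(\tau)=(I+rK(\tau))Y .
\]
If $PK(\tau)$ vanished for all small $s$, we would get $PY=0$. So $PK(\tau)\ne0$ for some $s$. The control $u_s$ with $F=0$, followed by a dwell at $a_1=I$, is the required test.
\end{proof}

\begin{lemma}\label{lemma:calibration}
There is a test, called the \emph{calibration}, such that:
\begin{itemize}
\item[(a)] $\int F^TF\,dt$ is positive definite;
\item[(b)] if $\|c\|\le B_b$ and $F(t)M\Phi_c(t,0)\equiv A(t)$, then $(M,c)=(I,b_i)$ for some $i$;
\item[(c)] for each $i$, the solution of \eqref{K} with $r=0$ satisfies $FK\equiv0$ only if $(K_0,e)=0$.
\end{itemize}
\end{lemma}
\begin{proof}
Each property is preserved when a further test is appended. Begin with visits to all the $a_l$, which gives (a). The set $\mathcal Z$ of pairs $(M,c)$ that satisfy the hypothesis of (b) is then compact.

Suppose that $(M,c)\in\mathcal Z$ is none of the pairs $(I,b_i)$. Let $M'=M\Phi_c(\tau,0)$ be its state at the end of the present test. Then $(M',c)$ is none of these pairs either, since $M'=M$ when $c$ is one of the $b_i$. At most one index has $c-b_i\in\Lm$. Choose that index if it exists, and any index otherwise. Lemma \ref{lemma:detect}, with $r=1$, $e=c-b_i$ and $K_0=M'-I$, gives a test. Appending it removes $(M,c)$ from $\mathcal Z$.

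This process terminates. The entries of $F(t)M\Phi_c(t,0)-A(t)$ extend to entire functions of $(M,c)$, and each step enlarges the family of these functions. Their common zero sets form a decreasing sequence of analytic subsets of a complex vector space. Such a sequence is eventually constant on each compact set \cite[Ch.~5]{GrRe84}. This gives (b).

For each $i$, the pairs $(K_0,e)$ with $FK\equiv0$ in (c) form a vector space. If one of them is nonzero, then $(K(\tau),e)\ne0$. Appending the test of Lemma \ref{lemma:detect} for $(K(\tau),e)$ and $r=0$ lowers the dimension. Finitely many steps give (c).
\end{proof}

\subsection*{Construction of the Class}
Given $D$, take the boxes of Lemma \ref{lemma:boxes}, and take the candidates above with the same $m$. By (I2), choose $Y\in\Lg_{k-1}$ with $PY\ne0$. By Lemma \ref{lemma:steer}, there is a timed control with endpoint $I$ at which the endpoint map is a submersion into $L$. Hence, for small $\varepsilon>0$, there is a smooth family of timed controls $u_\lambda$, $\lambda\in[-\varepsilon,\varepsilon]^{\mathcal I}$, of common duration and with endpoints $\diag(\exp(\lambda_iY))$.

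The \emph{query} $\lambda$ consists of $u_\lambda$, a dwell at $I$, and $u_{-\lambda}$, with $F=0$ outside the dwell. Each candidate started at $I$ ends at $I$. During the dwell, candidate $i$ gives the output
\[
\chi(t)P\exp(\lambda_iY)\exp(-tb_i).
\]
Define the \emph{nominal output} of the query to be $\chi P$ during the dwell and zero elsewhere. Decrease $\varepsilon$ so that $s\mapsto P\exp(sY)$ is injective on $[-\varepsilon,\varepsilon]$ and so that (Q1) below holds. Then:
\begin{itemize}
\item[(Q1)] the output of every candidate is within $\delta$ of the nominal output;
\item[(Q2)] if $\lambda_i=0$, the output of candidate $i$ is nominal;
\item[(Q3)] if $\lambda_i\ne\lambda_j$, candidates $i$ and $j$ give different outputs near the start of the dwell.
\end{itemize}
For $w,w'\in\Lambda$, put $\lambda_0(w)=\lambda_0'(w')=-\varepsilon$ and, for $i\ne0$,
\begin{align*}
\lambda_i(w)&=\varepsilon\min\{1,\dist(w,W_i)\},\\
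\lambda_i'(w')&=\varepsilon\min\{1,\dist(w',W_i')\},
\end{align*}
with distances in the maximum norm.

Give each candidate a home position. In general all home positions are $I$. If $[\Lg,\Lg]=\Lg$ and two states are prescribed, use the first for $i\ge0$ and the second for $i<0$. The \emph{round} $(w,w')$ consists of five stages:
\begin{enumerate}
\item a fixed timed control, with $F=0$, that steers all candidates from home to $I$;
\item the calibration;
\item the query $\lambda(w)$;
\item the query $\lambda'(w')$;
\item a fixed timed control, with $F=0$, that steers all candidates home.
\end{enumerate}
Its duration $\tau_0$ does not depend on $(w,w')$. Its \emph{nominal data} consist of $u$, $F$, the common output in the calibration, the nominal outputs in the queries, and zero output elsewhere. Call stages 1--3 the first half and stages 4--5 the second half. The nominal data of the first half depend only on $w$, and those of the second half only on $w'$. Both dependences are continuous in the supremum norm. The data vanish at the beginning and the end of each half.

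Any infinite sequence of rounds turns each candidate, started at home, into a motion with $\xim=u$. Say that $i$ is \emph{isolated} in the round $(w,w')$ if
\[
\max\{|\lambda_j(w)-\lambda_i(w)|,\,|\lambda'_j(w')-\lambda'_i(w')|\}\ge\varepsilon\gamma
\]
for every $j\ne i$.

\begin{lemma}\label{lemma:class}
Let $T=2\tau_0$. There are $\mu,U>0$ such that, for every sequence of rounds and every $i$ that is isolated in all of them, the motion of candidate $i$ belongs to $\cM=\cM(T,\mu,U)$.
\end{lemma}
\begin{proof}
The bound $U$ exists by compactness, because the candidates return home after each round. Consider stages 2--4 of one round, with time starting at $0$, and let
\[
H(M,c,w,w')=\int\|FM\Phi_c(t,0)-Fg_i\|^2dt
\]
over these stages. We claim that there is a $\kappa>0$ with
\begin{equation}\label{H}
H\ge\kappa\left(\|M-I\|^2+\|c-b_i\|^2\right)
\end{equation}
whenever $\|c\|\le B_b$ and $i$ is isolated in $(w,w')$.

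Near $(I,b_i)$, the calibration alone gives \eqref{H}, by Lemma \ref{lemma:calibration}(c) and Taylor's formula. For large $\|M\|$ it gives \eqref{H} by Lemma \ref{lemma:calibration}(a), since $\Phi_c^{-1}$ is uniformly bounded. The remaining $(M,c,w,w')$ lie in a compact set that avoids $(M,c)=(I,b_i)$, and $H$ is continuous there. A zero of $H$ would have $(M,c)=(I,b_j)$ with $j\ne i$, by Lemma \ref{lemma:calibration}(b). This is impossible by isolation and (Q3). The claim follows.

Every window $[t,t+T]$ contains stages 2--4 of some round, beginning at a time $t_1$. The difference $K(s)=M\Phi_c(s,t)-g_i(s)$ obeys $\dot K=K(u-c)-g_i(c-b_i)$. Gronwall's inequality gives $\|K(t)\|\le C(\|K(t_1)\|+\|c-b_i\|)$ with a uniform constant $C$. Together with \eqref{H}, this proves \eqref{UO}.
\end{proof}

The construction has two consequences.
\begin{itemize}
\item[(C1)] The nominal data of \emph{any} sequence of rounds are the data of a motion in $\cM$ with smooth noise in $A$ bounded by $\delta$. Indeed, the index $0$ is isolated in every round, and (Q1) applies.
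\item[(C2)] Every wide set contains points $w,w'$ such that the nominal data of the repeated round $(w,w')$, and those of the repeated round $(w',w)$, are the noise-free data of two $\tau_0$-periodic motions in $\cM$ with biases $b_i$ and $-b_i$, for some $i>0$.
\end{itemize}
To see (C2), take $w,w'$ and $i$ from Lemma \ref{lemma:boxes}. Then $\lambda_i(w)=\lambda_i'(w')=0$, so the output of candidate $i$ is nominal by (Q2). The distance $\gamma$ from the other boxes and the choice $\lambda_0=-\varepsilon$ make $i$ isolated. By symmetry, the same holds for candidate $-i$ in the round $(w',w)$.

\subsection*{Proof of Theorem \ref{theorem:main}}
We use the fixed point theorem for dissipative maps: a continuous map of a finite-dimensional Euclidean space into itself has a fixed point if there is a bounded set that eventually contains every orbit \cite{HaLo73}.

\begin{proof}
Take $D=2N+1$ and the class $\cM$ of Lemma \ref{lemma:class}. Let an observer of order $N$ be $\delta$-bounded on $\cM$, with bound $R$. Start it at $z$ and drive it by the nominal data of the round $(w,w')$. Let $\alpha(z,w)$ be its state after the first half, and let $\Psi(z,w,w')$ be its state after the whole round. By (C1) both maps are defined everywhere, and they are continuous by continuous dependence of solutions on parameters. Define
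\[
\cK=\{((z,\alpha(z,w)),w)\mid\Psi(z,w,w)=z\}\subset\R^{2N}\times\Lambda .
\]
This set is closed. If $\Psi(z,w,w)=z$, the repeated round $(w,w)$ gives a periodic solution, so $\|z\|\le R$ by (C1). Thus $\cK$ is compact.

Let $\sigma:\R^{2N}\to\Lambda$ be continuous, and consider the map
\[
(z,w)\mapsto\big(\Psi(z,w,w),\ \sigma(z,\alpha(z,w))\big)
\]
of $\R^N\times\Lambda$ into itself. Along any orbit $(z_j,w_j)$, the $z_j$ are samples of the observer solution driven by the nominal data of the rounds $(w_j,w_j)$. By (C1), $\limsup_j\|z_j\|\le R$. Extend the map to $\R^N\times\R^D$ by first retracting $w$ onto $\Lambda$. The extension has a fixed point, which lies in $\R^N\times\Lambda$. This fixed point gives a point of $\cK$ on the graph of $\sigma$.

By Lemma \ref{lemma:fiber}, the fiber of $\cK$ over some $(z_0,z_0')$ is wide. For every $w$ in this fiber, the first half with parameter $w$ takes $z_0$ to $z_0'$, and the second half with parameter $w$ takes $z_0'$ to $z_0$. Therefore
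\[
\Psi(z_0,w,w')=\Psi(z_0,w',w)=z_0
\]
for \emph{all} $w,w'$ in the fiber. Choose $w,w'$ as in (C2). The two resulting motions have biases $\pm b_i$ with $\|b_i\|\ge B$, and they satisfy \eqref{same}. At the times $jT$ they are at their home positions, which proves the last assertion of the theorem. Finally, the common estimate at these times is the bias component of $h(z_0,0)$. Its distance from at least one of $b_i$ and $-b_i$ is at least $B$.
\end{proof}

\subsection*{Proof of Theorem \ref{theorem:finite}}
\begin{proof}
Take $D=4\ell N+1$ and the class of Lemma \ref{lemma:class}. Drive the observer from the given $z(0)$ by the nominal data of the repeated round $(w,w)$. Let $\zeta(w)\in\R^{4\ell N}$ list its states at the ends of the first $4\ell$ half rounds. By (C1), $\zeta$ is defined and continuous on $\Lambda$. For every continuous $\sigma:\R^{4\ell N}\to\Lambda$, Brouwer's theorem gives a $w$ with $\sigma(\zeta(w))=w$. Lemma \ref{lemma:fiber} thus applies to $\{(\zeta(w),w)\mid w\in\Lambda\}$, and $\zeta$ is constant on a wide set.

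Choose $w,w'$ in that set as in (C2). By induction over the half rounds, the repeated rounds $(w,w')$ and $(w',w)$ both produce the listed states. These cover the time up to $2\ell\tau_0=\ell T$. The data vanish at the times $jT$, so the two estimates agree for $j=0,\dots,\ell$.
\end{proof}

\subsection*{Proof of Theorem \ref{theorem:bank}}
\begin{proof}
Let $\cM=\cM(T,\mu,U)$, $B_0=B_\xi+2B_b$ and $\kappa=2B_0+1$. Choose a finite $\eta$-dense set $\{c_j\}$ in the ball $\|c\|\le B_b$ of $\Lg$. The observer state consists of the coefficients of polynomials $p_j(t,M)$ of degree at most two in $M\in\R^{n\times n}$. They evolve by
\[
\partial_tp_j=-\kappa p_j-\partial_Mp_j\,[M(\xim-c_j)]+\|FM-A\|^2,
\]
which is a finite system of the form \eqref{observer}. The estimate $(\bar g,\bar b)$ is any pair $(M,c_j)$ that minimizes $p_j(t,M)$ over $j$ and $\|M\|\le U$. Integration along the characteristics gives
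\begin{multline*}
p_j(t,M)=e^{-\kappa t}p_j(0,M\Phi_{c_j}(0,t))\\
+\int_0^te^{-\kappa(t-s)}\|F(s)M\Phi_{c_j}(s,t)-A(s)\|^2ds .
\end{multline*}
We have $\|M\Phi_{c_j}(s,t)\|\le e^{B_0|t-s|}\|M\|$. On bounded sets of $M$, the first term therefore tends to zero and the second is uniformly bounded, also when bounded noise is added to $A$. This proves $\delta$-boundedness.

Now let the data be noise-free. For a $c_j$ with $\|c_j-b\|\le\eta$ and $s\le t$, Gronwall's inequality gives
\[
\|g(t)\Phi_{c_j}(s,t)-g(s)\|\le\eta Ue^{B_0(t-s)}/B_0 .
\]
Hence the minimum is at most $(\eta U^2/B_0)^2+o(1)$. Applying \eqref{UO} on $[t-T,t]$ to the minimizer gives
\begin{multline*}
\mu e^{-\kappa T}\left(\|\bar g\Phi_{\bar b}(t-T,t)-g(t-T)\|^2+\|\bar b-b\|^2\right)\\
\le(\eta U^2/B_0)^2+o(1).
\end{multline*}
Another use of Gronwall's inequality bounds the asymptotic error by $C\eta$, where $C$ does not depend on $\eta$, the motion or the initial state. Take $\eta=\varepsilon/C$.
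\end{proof}

\end{document}
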